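\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\St}{\mathrm{St}}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\grad}{grad}

\title{The Optimal Linear Rate of Distributed Stochastic Optimization\\
on the Stiefel Manifold with Variable Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of agents seeks a stationary point of the average of smooth nonconvex costs on a Stiefel manifold of dimension $m$, using noisy Riemannian gradients. Zhao, Wang and Lei showed that gradient tracking with sample sizes $q^{-k}$ brings the expected squared gradient norm down to $O(1/K)$ in $K$ iterations. With the same sample sizes, and with no convexity or error-bound condition, we obtain the linear rate $q^{\mu K+O(\sqrt K)}$, where $\mu=\min\{1,4/(m+1)\}$. We prove that no method has a larger $\mu$. The rates for polynomial and constant sample sizes also improve in every dimension. In particular, accuracy $\epsilon$ can be reached with polynomially fewer than $\epsilon^{-2}$ samples and, simultaneously, polynomially fewer than $\epsilon^{-1}$ iterations and transmitted numbers. For $m\le3$, which covers the rotation group $SO(3)$, we need $O(\log(1/\epsilon))$ iterations and $\tilde O(1/\epsilon)$ samples, and this sample count is optimal up to logarithms. The method traps a stationary point between hypersurfaces on which the cost is reconstructed from gradient samples at several scales. The manifold is fixed throughout, and the constants depend on its dimension.
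\end{abstract}

\section{Introduction}
Orthogonality constraints appear when a multi-agent system estimates an attitude, a principal subspace or a dictionary. If the data arrive as private streams, the task takes the form
\begin{equation}\label{prob}
\min\ f(X):=\frac1N\sum_{i=1}^Nf_i(X)\quad\text{s.t.}\quad X\in\St(n,r):=\{X\in\R^{n\times r}:X^\top X=I_r\}.
\end{equation}
Agent $i$ accesses its expectation-valued cost $f_i$ only through gradient samples. It exchanges messages with its neighbors in a graph $\mathcal G$. The manifold has dimension $m=nr-r(r+1)/2$, and we assume $m\ge1$. A common output $X$ of the agents is \emph{$\epsilon$-stationary} if $\E\|\grad f(X)\|^2\le\epsilon$. We ask how small $\epsilon$ can be after $K$ iterations if each agent may draw $N_k$ samples in iteration $k$.

\subsection{Related Works}
Chen et al.\ \cite{chen} gave decentralized methods for \eqref{prob} with rates $O(K^{-1/2})$ for noisy gradients and $O(1/K)$ for exact gradients. Zhao, Wang and Lei \cite{zwl} introduced variable sample sizes into this problem. For fixed step sizes, their Theorem~1 bounds the smallest expected squared gradient norm by $O\big(K^{-1}(1+\sum_k1/N_k)\big)$. Their Theorem~2 deduces the following rates:
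\begin{itemize}
\item $O(1/K)$ for $N_k\approx q^{-k}$, and for $N_k\approx k^a$ with $a>1$;
\item $O(\ln K/K)$ for $a=1$, and $O(K^{-a})$ for $a<1$;
\item convergence to a neighborhood for constant $N_k$.
\end{itemize}
These results require bounded samples and initial points close to consensus.

Later work reduced the number of consensus steps \cite{hudeng}. Li and Hu \cite{plados} proved a linear speedup in $N$, with leading term of order $(NK)^{-1/2}$. Deng and Hu \cite{denghu} obtained $O(\epsilon^{-3/2})$ samples, assuming in addition that the sampled gradients are mean-square Lipschitz and that one sample can be evaluated at two points. Without extra assumptions, the best orders we know of for \eqref{prob} remain $\epsilon^{-1}$ iterations and $\epsilon^{-2}$ samples. These orders are optimal in Euclidean spaces whose dimension grows with $1/\epsilon$ \cite{arjevani,lu,yuan}. Those lower bounds do not apply to a fixed compact manifold.

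Fixed dimension has been studied for a single agent with an \emph{exact} oracle that returns function values, beginning with Vavasis \cite{vavasis}. On a cube, Bubeck and Mikulincer \cite{bm} introduced gradient flow trapping and cut-and-flow. In our normalization these use $\tilde O(\epsilon^{-(m-1)/4})$ and $\tilde O(\epsilon^{-(m-1)/(m+1)})$ queries. Hollender and Zampetakis \cite{hz} refined trapping, and Zhou et al.\ \cite{zhou} showed that it is nearly optimal for logarithmically many rounds.

Our trap invariant and the alternation of cuts with descent come from \cite{bm,hz}. Lower bounds through a hidden path appear in \cite{vavasis,bm,zhou}. Two obstacles prevent a direct transfer to \eqref{prob}. First, function values are unavailable, and estimating each one separately leads to $\epsilon^{-(m+3)/4}$ samples, which is not optimal for $m>1$. Second, a closed manifold forces maxima, and in general saddles, all of which a lower bound must hide.

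\subsection{Contributions}
Put
\[
\mu:=\min\Big\{1,\frac4{m+1}\Big\},\qquad \kappa:=\frac2\mu=\max\Big\{2,\frac{m+1}2\Big\}.
\]

(1) We give a distributed method that needs neither bounded samples nor a local initial region (Theorem~\ref{th1}). For $N_k=\lceil q^{-k}\rceil$ its rate is $q^{\mu K}e^{O(\sqrt K)}$. For $N_k\approx k^a$ with $a\ge0$ its rate is $\tilde O(K^{-\gamma})$, with an explicit $\gamma>\min\{1,(a+1)/2\}$ (Theorem~\ref{th2}). Every case of \cite[Theorem~2]{zwl} is thereby improved.

(2) We prove a lower bound for all randomized methods, which allows arbitrary local steps and unlimited messages (Theorem~\ref{th3}). It shows that the factor $q^\mu$ is optimal on every Stiefel manifold. With polylogarithmically many iterations, the total sample complexity is $\epsilon^{-\max\{1,(m+1)/4\}}$ up to logarithms. For $m\le3$ this remains true for any larger number of iterations.

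(3) The rates in (1) use messages longer than one matrix. With other parameters, the same method improves the exponents of iterations, samples and transmitted real numbers at once (Corollary~\ref{cor}).

Section~2 collects the geometric tools, and Section~3 describes the method. Section~4 contains the analysis, Section~5 gives examples, and Section~6 concludes.

\medskip\noindent\textbf{Notations.}
The norm $\|\cdot\|$ is the Frobenius norm. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $n,r$ and the constants $L,A,\sigma$ of Section~3.1. In particular, they do not depend on $N$ or $\mathcal G$. The notation $\tilde O$ hides such constants and logarithmic factors.

\section{Preliminaries}
\subsection{Riemannian Geometry}
Let $\M=\St(n,r)$ with the embedded metric. If $r=n$, let $\M$ be the connected component containing the starting point. Write $d$ for the geodesic distance, so that $\|X-Y\|\le d(X,Y)$. Let $R_0\ge1$ be the diameter of $\M$. Define
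\[
B(X,R)=\{Y:d(X,Y)\le R\},\qquad S(X,R)=\{Y:d(X,Y)=R\}.
\]
An \emph{$s$-net} of a set $H$ is a finite subset of $H$ within distance $s$ of every point of $H$.

\begin{lemma}[{\cite[Lemma 2.4]{chen}}]\label{smooth}
Suppose $\nabla\phi$ is $L$-Lipschitz on $\R^{n\times r}$ and $\|\nabla\phi\|\le A$ on $\St(n,r)$. With $L_G=L+2A$, all $X,Y\in\St(n,r)$ satisfy
\begin{gather*}
|\phi(Y)-\phi(X)-\langle\grad\phi(X),Y-X\rangle|\le\tfrac{L_G}2\|Y-X\|^2,\\
\|\grad\phi(X)-\grad\phi(Y)\|\le L_G\|X-Y\|.
\end{gather*}
\end{lemma}

\begin{definition}
A \emph{$p$-wall in $B(X,R)$} is a compact subset of $B(X,R)$ contained in a union of at most $p$ spheres of radius at most $R$.
\end{definition}

\begin{lemma}\label{nets}
Let $0<s\le R\le R_0$. Then $B(X,R)$ has an $s$-net of size at most $C(R/s)^m$. Every $p$-wall in $B(X,R)$ has an $s$-net of size at most $Cp(R/s)^{m-1}$.
\end{lemma}
\begin{proof}
Any two points are joined by a minimizing geodesic. Hence a ball or sphere of $\M$ lies in the image, under the exponential map at its center, of the Euclidean ball or sphere of the same radius. By compactness, these maps have a common Lipschitz constant on tangent vectors of norm at most $R_0$. The sets in question can therefore be covered by the stated numbers of sets of diameter at most $s$. Choose one point of the ball or wall in each covering set that meets it.
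\end{proof}

\subsection{Optimality Condition}
For $X\in\M$ and $\lambda\ge0$, put
\[
\Phi_{X,\lambda}(Y):=f(Y)-f(X)+\lambda\,d(X,Y).
\]
\begin{definition}
A triple $(U,X,\lambda)$ is a \emph{trap} if $U\subset\M$ is compact, $X\in U$, and $\Phi_{X,\lambda}>0$ on the boundary $\partial U$ of $U$ in $\M$.
\end{definition}
Since $\partial\M=\emptyset$, the triple $(\M,X,0)$ is a trap for every $X$.

\begin{proposition}\label{trap}
Let $f$ satisfy the hypotheses of Lemma~\ref{smooth}. If $(U,X,\lambda)$ is a trap and $U\subset B(X,R)$, then $\|\grad f(X)\|\le\lambda+L_GR$.
\end{proposition}
\begin{proof}
Let $Z$ minimize $\Phi_{X,\lambda}$ over $U$. Since $\Phi_{X,\lambda}(Z)\le\Phi_{X,\lambda}(X)=0$, the point $Z$ is interior. The triangle inequality gives $f(Y)\ge f(Z)-\lambda d(Z,Y)$ for all $Y$ near $Z$. Thus $\|\grad f(Z)\|\le\lambda$, and Lemma~\ref{smooth} finishes the proof.
\end{proof}

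\section{Distributed Riemannian Stochastic Trapping Method}
\subsection{Problem Formulation}
\begin{assumption}\label{a1}
The graph $\mathcal G$ is undirected and connected.
\end{assumption}
\begin{assumption}\label{a2}
Each $\nabla f_i$ is $L$-Lipschitz on $\R^{n\times r}$. We write $A$ for a common bound on $\|\nabla f_i\|$ over $\St(n,r)$, which exists by compactness.
\end{assumption}
\begin{assumption}\label{a3}
An oracle call by agent $i$ at $X$ returns a tangent vector $G_i(X,\xi)$, where $\xi$ is a fresh independent sample. It satisfies
\[
\E G_i(X,\xi)=\grad f_i(X),\qquad \E\|G_i(X,\xi)-\grad f_i(X)\|^2\le\sigma^2.
\]
\end{assumption}
These are the graph, smoothness and variance hypotheses of \cite{zwl}. We put $\nu^2=A^2+\sigma^2$.

The agents build a breadth-first spanning tree once and adopt the starting point $X_0$ of its root. An \emph{averaging operation} sums one vector per agent up the tree and sends the mean back down. It uses $2(N-1)$ messages and at most $2\operatorname{diam}(\mathcal G)$ communication rounds. An \emph{iteration} consists of local sampling followed by at most one averaging operation.

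\begin{remark}
An iteration of \cite{zwl} performs $t$ steps with a mixing matrix $W$ whose second singular value satisfies $\sigma_2^t\le1/(2\sqrt N)$. Every entry of $W^{2t}$ is then at least $1/N-1/(4N)>0$, so $\operatorname{diam}(\mathcal G)\le2t$. One of our iterations thus takes at most $4t$ rounds. We account for message length separately.
\end{remark}

\subsection{Algorithm Design}
The method has three components. All choices of nets, geodesics and minimizers follow fixed measurable rules. The agents therefore always hold the same state.

\paragraph{Survey.}
The input is a nonempty $p$-wall $H$ in $B(X,R)$, a precision $\alpha\in(0,1]$ and a failure probability $\zeta\in(0,1)$. The goal is to approximate $f-f(X)$ on $H$ to within $\alpha R$.

Let $s_j=2^{-j}R$, and let $\ell\ge0$ be the least integer with $L_Gs_\ell^2\le\alpha R/2$. Put $\mathcal Z_0=\{X\}$. For $1\le j\le\ell$, let $\mathcal Z_j$ be an $s_j$-net of $H$ from Lemma~\ref{nets}. Give each $Z\in\mathcal Z_j$ a parent $Z^-\in\mathcal Z_{j-1}$ with $d(Z,Z^-)\le2s_j$. The agents estimate two kinds of scalar \emph{targets}.
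\begin{itemize}
\item For $Z\in\mathcal Z_j$ with $j\ge1$, the difference $f(Z)-f(Z^-)$ is a target of level $j$. Let $\pi:[0,1]\to\M$ be a minimizing geodesic from $Z^-$ to $Z$. One observation of agent $i$ is $\langle G_i(\pi(z),\xi),\pi'(z)\rangle$, with a fresh uniform $z\in[0,1]$.
\item For $Z\in\mathcal Z_\ell$, each entry of $s_\ell\grad f(Z)$ is a target of level $\ell$. One observation is the corresponding entry of $s_\ell G_i(Z,\xi)$.
\end{itemize}
Let $P$ be the number of targets, and set
\begin{equation}\label{batch}
\tau=\frac{\alpha R}{2(\ell+nr)},\qquad
b_j=\Big\lceil\frac{16\nu^2s_j^2}{N\tau^2}\Big\rceil,\qquad
M=2\lceil4\ln(P/\zeta)\rceil+1.
\end{equation}
For each target of level $j$, every agent forms $M$ independent means of $b_j$ observations. One averaging operation combines all $MP$ numbers across the network. Each target is estimated by the median of its $M$ network averages.

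For $Z\in\mathcal Z_\ell$, let $\hat h(Z)$ be the sum of the estimated differences along its chain of parents. Let $\hat g(Z)$ be the resulting estimate of $\grad f(Z)$. The survey returns the lower semicontinuous function
\[
\hat f(Y)=\min\{\hat h(Z)+\langle\hat g(Z),Y-Z\rangle:\ Z\in\mathcal Z_\ell,\ d(Y,Z)\le s_\ell\},\qquad Y\in H.
\]
The survey is \emph{successful} if $|\hat f(Y)-(f(Y)-f(X))|\le\alpha R$ for all $Y\in H$. The allocation of samples over scales follows the principle of multilevel Monte Carlo \cite{giles}. The median of means goes back to \cite{ny}.

\paragraph{Move.}
The procedure $\textsc{Move}(H,R,\alpha)$ uses the current $X$ and $\lambda$. It surveys $H\subset B(X,R)$ with precision $\alpha$ and minimizes $\hat f(Y)+\lambda d(X,Y)$ over $H$. If the minimum is at most $-2\alpha R$, the move is \emph{accepted} and $X$ is replaced by a minimizer. Otherwise, or if $H$ is empty, the move is \emph{rejected} and $X$ is unchanged.

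\paragraph{Skeleton.}
Fix $\Gamma\ge2$. Let $\mathcal C(X,R)$ be an $R/(4\Gamma)$-net of $B(X,R)$ with at most $C\Gamma^m$ points. Define
\[
\Sigma(X,R)=\bigcup_{Z\in\mathcal C(X,R)}S\big(Z,R/(2\Gamma)\big).
\]

Algorithm~\ref{alg} has four parameters,
\begin{equation}\label{params}
0<\delta\le\tfrac12,\qquad\delta\le\eta\le1,\qquad\delta\le\varrho\le R_0,\qquad\Gamma\ge2.
\end{equation}
From them we define
\[
J=\lceil\log_\Gamma(R_0/\delta)\rceil,\qquad I=\frac{\eta}{\delta\varrho},\qquad\bar K=2J+1+8R_0I.
\]
Every survey uses $\zeta=\delta^2/\bar K$. Phase~I surveys a large skeleton coarsely, then descends by small steps until the survey error no longer matters. Phase~II surveys finely and absorbs the error into $\lambda$.

\begin{algorithm}[ht]
\caption{Distributed Riemannian Stochastic Trapping}\label{alg}
\begin{algorithmic}[1]
\STATE $X\gets X_0$, $U\gets\M$, $R\gets R_0$, $\lambda\gets0$.
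\WHILE{$R>\varrho$ (Phase I)}
\STATE $\mathcal C\gets\mathcal C(X,R)$, $H\gets U\cap\Sigma(X,R)$; $\textsc{Move}(H,R,\eta)$.
\FOR{$\lceil4\eta R/(\delta\varrho)\rceil$ repetitions}
\STATE $\textsc{Move}(U\cap S(X,\varrho),\varrho,\delta)$.
\STATE If it is rejected, set $U\gets U\cap B(X,\varrho)$, $R\gets\varrho$, $\lambda\gets4\delta$, and go to Phase II.
\ENDFOR
\STATE Pick $Z\in\mathcal C$ with $d(X,Z)\le R/(4\Gamma)$; $U\gets U\cap B(Z,R/(2\Gamma))$; $R\gets R/\Gamma$.
\ENDWHILE
\WHILE{$R>\delta$ (Phase II)}
\STATE $\mathcal C\gets\mathcal C(X,R)$, $H\gets U\cap\Sigma(X,R)$; $\textsc{Move}(H,R,\delta/\Gamma)$; $\lambda\gets\lambda+13\delta$.
\STATE Pick $Z\in\mathcal C$ with $d(X,Z)\le R/(4\Gamma)$; $U\gets U\cap B(Z,R/(2\Gamma))$; $R\gets R/\Gamma$.
\ENDWHILE
\RETURN $X$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}
\subsection{Technical Lemmas}
\begin{lemma}\label{survey}
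Suppose Assumptions \ref{a1}--\ref{a3} hold and $R\le R_0$. Conditionally on the past, a survey is successful with probability at least $1-\zeta$. With $\vartheta=\ln(ep/(\alpha\zeta))$, its messages have length
\[
MP\le C\vartheta^2p\,(1+R/\alpha)^{(m-1)/2},
\]
and the number of samples of each agent is at most
\[
MP+\frac{C\vartheta^4p}{N\alpha^2}\,(1+R/\alpha)^{\kappa-2}.
\]
\end{lemma}
\begin{proof}
An observation of agent $i$ is unbiased for the target with $f_i$ in place of $f$. At level $j$ its second moment is at most $4\nu^2s_j^2$. Each network average is therefore unbiased for the target, with variance at most $4\nu^2s_j^2/(Nb_j)\le\tau^2/4$. By Chebyshev's inequality, it errs by more than $\tau$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-M/8}\le\zeta/P$.

Suppose all $P$ errors are at most $\tau$. Then $\hat h(Z)$ is within $\ell\tau$ of $f(Z)-f(X)$, and $\|\hat g(Z)-\grad f(Z)\|\le\sqrt{nr}\,\tau/s_\ell$. By Lemma~\ref{smooth}, each term in the minimum defining $\hat f(Y)$ differs from $f(Y)-f(X)$ by at most
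\[
(\ell+\sqrt{nr})\tau+L_Gs_\ell^2/2\le\alpha R.
\]

For the cost, minimality of $\ell$ gives $2^\ell\le C(1+R/\alpha)^{1/2}$. Level $j$ has at most $Cp2^{j(m-1)}$ targets. Hence $\ell+1$ and $M$ are at most $C\vartheta$, which gives the bound on $MP$. By \eqref{batch}, $b_j\le1+C\vartheta^24^{-j}/(N\alpha^2)$. Each agent thus draws at most
\begin{equation}\label{levels}
MP+\frac{C\vartheta^3p}{N\alpha^2}\sum_{j=0}^{\ell}2^{j(m-3)}
\end{equation}
samples. Since $\kappa-2=\max\{0,m-3\}/2$, the sum is at most $C\vartheta(1+R/\alpha)^{\kappa-2}$.
\end{proof}

The sum in \eqref{levels} explains the threshold $m=3$. Up to logarithms, the leading cost of surveying a wall of dimension at most two is that of estimating one gradient to accuracy $\alpha$.

\begin{lemma}\label{move}
Suppose $\textsc{Move}(H,R,\alpha)$ takes $X$ to $X'$ and its survey is successful. Then:
\begin{itemize}
\item[(i)] $\Phi_{X',\lambda}\ge-3\alpha R$ on $H$;
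\item[(ii)] if the move is accepted, $\Phi_{X',\lambda}\ge\Phi_{X,\lambda}+\alpha R$ on all of $\M$.
\end{itemize}
\end{lemma}
\begin{proof}
The minimized function is within $\alpha R$ of $\Phi_{X,\lambda}$ on $H$. This proves (i) for a rejected move. For an accepted move it gives
\[
\Phi_{X,\lambda}(X')\le-\alpha R,\qquad
\Phi_{X,\lambda}(X')\le\Phi_{X,\lambda}(Y)+2\alpha R\quad(Y\in H).
\]
The triangle inequality gives $\Phi_{X',\lambda}(Y)\ge\Phi_{X,\lambda}(Y)-\Phi_{X,\lambda}(X')$ for every $Y\in\M$. Both claims follow.
\end{proof}

\subsection{Preliminary Results}
Call one pass through either while-loop a \emph{stage}.

\begin{lemma}\label{inv}
After every stage, $X\in U\subset B(X,R)$. If all surveys so far have been successful, then $(U,X,\lambda)$ is also a trap.
\end{lemma}
\begin{proof}
Both assertions hold initially. Moves stay in $U$. A stage ends by intersecting $U$ with a ball that contains $X$ and lies within the new radius of $X$. This proves the first assertion.

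By Lemma~\ref{move}(ii), no move decreases $\Phi$ at any point. Neither does an increase of $\lambda$. Thus $\Phi$ remains positive on the old boundary. Since
\[
\partial(U\cap B(Z,s))\subset\partial U\cup(U\cap S(Z,s)),
\]
it suffices to check positivity on the part of the new sphere that lies in $U$. There are three cases, in which $R$ denotes the radius at the start of the stage.

Suppose a local move of Phase~I is rejected. Lemma~\ref{move}(i) gives $\Phi_{X,0}\ge-3\delta\varrho$ on $U\cap S(X,\varrho)$. Hence $\Phi_{X,4\delta}\ge\delta\varrho$ there.

Suppose all local moves of a Phase~I stage are accepted. After the first move of the stage, $\Phi\ge-3\eta R$ on $H$. Each local move adds at least $\delta\varrho$. At the end, $\Phi\ge\eta R$ on $H$, which contains $U\cap S(Z,R/(2\Gamma))$.

In Phase~II, the move leaves $\Phi\ge-3\delta R/\Gamma$ on $H$. Every point of the new sphere is at distance at least $R/(4\Gamma)$ from $X$. Increasing $\lambda$ by $13\delta$ adds at least $13\delta R/(4\Gamma)>3\delta R/\Gamma$ there.
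\end{proof}

The next lemma supplies the hard instances. All their critical points, of every index, lie at the end of a thin random tube. The proof is in Appendix~\ref{app}. Derivatives are measured in a fixed finite atlas.

\begin{lemma}\label{hard}
Let $m\ge2$, let $D\ge2$ be an integer, and let $0<w\le1/D$. There are independent random vectors $y_1,\dots,y_D$ and smooth random functions $\phi_1,\dots,\phi_{D+1}$ on $\St(n,r)$ with the following properties. The constants $c_0,C$ depend only on $n,r$.
\begin{itemize}
\item[(a)] $\phi_1$ depends only on $y_1$, and $\phi_{D+1}$ only on $y_D$. Every other $\phi_j$ depends only on $(y_{j-1},y_j)$.
\item[(b)] For $k=0,1,2$, the derivatives of order $k$ of any sum of distinct $\phi_j$ are bounded by $Cw^{-k}$.
\item[(c)] For each fixed $X$, the probability that $\grad\phi_j(X)\ne0$ for some $j\ge2$ is at most $(2Dw)^{m-1}$.
\item[(d)] There is a set $E$, depending only on $y_D$, outside which $\|\grad\sum_j\phi_j\|\ge c_0$. Each fixed $X$ lies in $E$ with probability at most $(Dw)^{m-1}$.
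\end{itemize}
\end{lemma}

\subsection{Main Results}
\begin{theorem}\label{th1}
Let Assumptions \ref{a1}--\ref{a3} and \eqref{params} hold. Put $\Lambda=\Gamma^{m+\kappa}\ln^5(\Gamma/\delta)$ and
\begin{align*}
T_*&=\eta^{-\kappa}+(1+I)\,\delta^{-2}(\varrho/\delta)^{\kappa-2},\\
V_*&=\eta^{-(m-1)/2}+(1+I)(\varrho/\delta)^{(m-1)/2}.
\end{align*}
From any starting point, Algorithm~\ref{alg} returns the same $X\in\St(n,r)$ at all agents, and
\[
\E\|\grad f(X)\|^2\le CJ^2\delta^2.
\]
It performs at most $\bar K$ surveys, and at most $J$ if $\varrho=R_0$. Each agent draws at most $C\Lambda(T_*/N+V_*)$ samples. Each link carries at most $C\Lambda V_*$ real numbers. Moreover, $V_*\le C\eta T_*$.
\end{theorem}
\begin{proof}
Each phase has at most $J$ stages. All stages but at most one divide $R$ by $\Gamma$, so there are at most $J+1$ stages in total. The number of local moves is at most
\[
\sum_{j=0}^{J-1}\lceil4IR_0\Gamma^{-j}\rceil\le J+8R_0I.
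\]
This gives the bound $\bar K$. If $\varrho=R_0$, Phase~I is skipped. These counts hold whether or not the surveys succeed.

With probability at least $1-\bar K\zeta=1-\delta^2$, all surveys are successful. On that event, Lemma~\ref{inv} and Proposition~\ref{trap} give
\[
\|\grad f(X)\|\le(4+13J+L_G)\delta.
\]
On its complement, $\|\grad f(X)\|\le A$. The error bound follows.

Every survey has $\vartheta\le C\ln(\Gamma/\delta)$, and $J$ obeys the same bound. There are three types of survey:
\begin{center}
\begin{tabular}{l|c|c|c|c}
type&number&$p$&radius&precision\\\hline
Phase I skeleton&$\le J$&$\le C\Gamma^m$&$\le R_0$&$\eta$\\
local move&$\le J+8R_0I$&$1$&$\varrho$&$\delta$\\
Phase II skeleton&$\le J$&$\le C\Gamma^m$&$\le\varrho$&$\delta/\Gamma$
\end{tabular}
\end{center}
Summing Lemma~\ref{survey} over these gives the sample and communication bounds. Finally, $(m-1)/2\le\kappa-1$ and $\delta\varrho\le R_0\eta$. A termwise comparison gives $V_*\le R_0\eta T_*$.
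\end{proof}

We use three choices of parameters. In each case, \eqref{params} and the stated bounds follow by substitution.
\begin{itemize}
\item[(A)] For any $m$, take $\varrho=R_0$ and $\eta=\delta$. Then $T_*\le C\delta^{-\kappa}$ and $V_*\le C\delta^{-(m-1)/2}$.
\item[(B)] For $m>5$ and $1\le K'\le\delta^{-2(m-1)/(m+3)}$, take
\[
\varrho=(K')^{-\frac{m+3}{2(m-1)}},\qquad \eta=K'\delta\varrho=\delta(K')^{\frac{m-5}{2(m-1)}}.
\]
Then $I=K'$ and $\eta\le\delta^{8/(m+3)}$. The two terms of $T_*$ have the same order, and
\begin{equation}\label{trade}
T_*\le C\Big(\delta^2(K')^{\frac{m-5}{m-1}}\Big)^{-(m+1)/4}.
\end{equation}
For the largest $K'$, we get $T_*\le C\delta^{-4(m+1)/(m+3)}$ and $V_*\le C\delta^{-4(m-1)/(m+3)}$.
\item[(C)] For $m\ge3$, take $\varrho=\delta$ and $\eta=\delta^{4/(m+1)}$, which is the balance used in cut-and-flow \cite{bm}. Then $I$ and $V_*$ are at most $C\delta^{-2(m-1)/(m+1)}$, and $T_*\le C\delta^{-4m/(m+1)}$.
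\end{itemize}

We now impose the sample sizes of \cite[Theorem~2]{zwl}. For $a\ge0$ define
\begin{equation}\label{gamma}
\gamma(a)=\begin{cases}
(a+1)\mu,&m\le5,\\[1mm]
\min\Big\{\dfrac{4(a+1)}{m+1}+\dfrac{m-5}{m-1},\ \dfrac{(a+1)(m+3)}{2(m+1)}\Big\},&m>5.
\end{cases}
\end{equation}

\begin{theorem}\label{th2}
Let Assumptions \ref{a1}--\ref{a3} hold, and fix $K\ge2$. Algorithm~\ref{alg} can be run within iterations $k=0,\dots,K$, with at most $N_k$ samples per agent in iteration $k$, so that its output $X$ satisfies the following. The constants may also depend on $q$ or $a$.
\begin{itemize}
\item[(i)] If $N_k=\lceil q^{-k}\rceil$ with $q\in(0,1)$, then $\E\|\grad f(X)\|^2\le q^{\mu K}e^{C\sqrt K}$.
\item[(ii)] If $N_k=\lceil(k+1)^a\rceil$ with $a>0$, then $\E\|\grad f(X)\|^2\le CK^{-\gamma(a)}\ln^8K$.
\item[(iii)] If $N_k=Q\ge1$, then $\E\|\grad f(X)\|^2\le CK^{-\gamma(0)}\ln^8K$.
\end{itemize}
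\end{theorem}
\begin{proof}
For bounded $K$ the agents return $X_0$ and we enlarge $C$. Assume therefore that $K$ is large. By Theorem~\ref{th1}, each agent needs at most $C\Lambda T_*$ samples.

(i) Use (A) with $\Gamma=e^{\sqrt K}$ and $\delta^\kappa=q^Ke^{C_1\sqrt K}$, where $C_1>0$ is chosen below. Since $\delta\ge q^{K/\kappa}$, there are $C_2,C_3$ independent of $C_1$ such that
\[
J\le C_2\sqrt K,\qquad C\Lambda T_*\le q^{-K}e^{(C_3-C_1)\sqrt K}.
\]
Run the surveys in the last $J$ iterations, one per iteration. There $N_k\ge q^{-K+C_2\sqrt K}$. This suffices if $C_1=C_3+C_2\ln(1/q)$. The error is at most $CJ^2\delta^2$, and $2/\kappa=\mu$.

(ii) and (iii). Treat (iii) as the case $a=0$. Take $\Gamma=2$ and $\delta^2=K^{-\gamma(a)}\ln^6K$. Then $J\le C\ln K$ and $\Lambda\le C\ln^5K$.

If $m\le5$, use (A). If $m>5$, use (B) with
\[
K'=\min\{K/(64R_0),\ \delta^{-2(m-1)/(m+3)}\}.
\]
In both cases there are at most $K/4$ surveys. For $m>5$, \eqref{trade} gives
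\[
T_*\le C\max\Big\{\big(\delta^2K^{\frac{m-5}{m-1}}\big)^{-\frac{m+1}4},\ (\delta^2)^{-\frac{2(m+1)}{m+3}}\Big\}.
\]
For $m\le5$ we have $T_*\le C(\delta^2)^{-1/\mu}$. All these powers of $\delta^{-2}$ are at least one, so \eqref{gamma} yields $T_*\le CK^{a+1}/\ln^6K$. Each agent thus needs at most $CK^{a+1}/\ln K$ samples.

Use only iterations $k\ge K/2$, in which $N_k\ge(K/2)^a$. The query points of a survey do not depend on its answers, so its sampling can be spread over consecutive iterations. The number of iterations used is at most $K/4+CK/\ln K\le K/2$. The error is again at most $CJ^2\delta^2$.
\end{proof}

\begin{remark}
For $m>5$ and $a\le1$, the minimum in \eqref{gamma} is attained by its second entry. Hence $\gamma(a)>(a+1)/2$ for all $m$ and all $a\le1$. Since $\gamma$ is increasing, $\gamma(a)>1$ for all $a\ge1$. Thus the rate does not saturate at $1/K$, and a constant sample size leaves no error floor. As $m\to\infty$, $\gamma(a)$ tends to the dimension-free exponent $\min\{1,(a+1)/2\}$.
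\end{remark}

For the lower bound we allow a larger class of methods. A \emph{$(K,T)$-method} is a randomized procedure with $K$ iterations in which each agent makes at most $T/N$ oracle calls in total. Within an iteration, an agent may query its own oracle adaptively. At the end of each iteration, all information is shared among all agents. The output is any point of $\St(n,r)$ computed from the final shared information.

\begin{theorem}\label{th3}
Let $N\ge2$ and $L,A,\sigma>0$. For every $(K,T)$-method with $K,T\ge1$, there is an instance satisfying Assumptions \ref{a2} and \ref{a3}, with $\|G_i(X,\xi)\|\le\sigma$ surely, on which
\[
\E\|\grad f(X)\|^2\ge c\max\big\{T^{-1},\ K^{-4}\,T^{-4/(m+1)}\big\}.
\]
\end{theorem}
\begin{proof}
\emph{Costs and oracles.}
Extend a smooth function on $\St(n,r)$ to $\R^{n\times r}$ by composing it with the nearest-point projection on a tubular neighborhood and multiplying by a fixed cutoff. If its $C^2$ norm is a small enough constant, the extension satisfies Assumption~\ref{a2}. We may also assume that all entries of its Riemannian gradient are at most $b/2$ in absolute value, where $b=\sigma/\sqrt{nr}$.

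For such a function $\phi$, the oracle at $X$ draws a matrix with independent entries in $\{-b,b\}$ and mean $\grad\phi(X)$. It returns the tangent projection of this matrix. The answer is unbiased and has norm at most $\sigma$, so Assumption~\ref{a3} holds. Two laws on $\{-b,b\}$ with means $x,x'$ have $\chi^2$-divergence $(x-x')^2/(b^2-x'^2)$. The Kullback--Leibler divergence between the answers for $\phi$ and $\phi'$ is therefore at most
\begin{equation}\label{kl}
2b^{-2}\|\grad\phi(X)-\grad\phi'(X)\|^2.
\end{equation}

\emph{The first term.}
Take a Morse function $g$. Compose it with a diffeomorphism that moves its finite critical set off itself, and call the result $g'$. By compactness, $\|\grad g\|^2+\|\grad g'\|^2\ge c$ everywhere.

Give all agents the cost $\beta g$, or give all of them $\beta g'$, where $\beta=c'/\sqrt T$. By \eqref{kl} and the chain rule, the two transcript laws have divergence at most $CT\beta^2\le1/8$ for small $c'$. By Pinsker's inequality, their total variation distance is at most $1/4$. The two expected errors thus sum to at least $\frac34c\beta^2$. This gives the first term, and proves the theorem for $m\le3$.

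\emph{The second term.}
Let $m\ge4$. Apply Lemma~\ref{hard} with
\[
D=K+1,\qquad w=c_1T^{-1/(m+1)}/D,
\]
where $c_1\le1/4$ is chosen below. We split the chain by parity, as in \cite{as}. Divide the agents into an odd group of size $\lceil N/2\rceil$ and an even group of size $\lfloor N/2\rfloor$. An agent in a group of size $N'$ receives
\[
f_i=c_2w^2\,\frac N{N'}\sum_{j\text{ of the group's parity}}\phi_j.
\]
Then $f=c_2w^2\sum_j\phi_j$. Since $N/N'\le3$, property (b) makes these costs and all their partial sums admissible for a small constant $c_2$.

Compare the real run with an \emph{ideal run}, in which the oracles of iteration $k$ omit all terms with $j>k$. By (a) and induction, the shared information after ideal iteration $k$ is independent of $y_{k+1},\dots,y_D$.

Consider an agent during ideal iteration $k$. If its parity is that of $k$, its history involves only $y_1,\dots,y_k$ among the hidden vectors. Its omitted terms have $j\ge k+2$ and involve only $y_{k+1},\dots,y_D$. If it has the other parity, its history involves only $y_1,\dots,y_{k-1}$. Its omitted terms have $j\ge k+1$ and involve only $y_k,\dots,y_D$.

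In both cases, the decision to make a call and the query point are independent of the agent's omitted terms. By (b) and (c), the omitted gradient has norm at most $Cw$ and is nonzero with conditional probability at most $(2Dw)^{m-1}$. Apply the chain rule and \eqref{kl} to the joint law of the hidden vectors, the random seed and the transcript. This gives
\[
\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le CTw^2(2Dw)^{m-1}\le Cc_1^{m+1}\le\tfrac18
\]
for small $c_1$. The total variation distance is therefore at most $1/4$.

The ideal output is independent of $y_D$, so by (d) it lies in $E$ with probability at most $1/4$. The real output thus avoids $E$ with probability at least $1/2$. Its expected squared gradient norm is at least
\[
\tfrac12(c_0c_2w^2)^2\ge cK^{-4}T^{-4/(m+1)}.
\]
The expectation is at least this large for some fixed value of $(y_1,\dots,y_D)$.
\end{proof}

\begin{remark}
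For $N_k=\lceil q^{-k}\rceil$ the total number of samples is $O(Nq^{-K})$. Theorem~\ref{th3} then gives worst-case error $\Omega(N^{-\mu}K^{-4}q^{\mu K})$. Together with Theorem~\ref{th2}(i), this shows that on every fixed network with $N\ge2$, the $K$-th root of the minimax error converges to
\[
q^{\min\{1,\,4/(m+1)\}}.
\]
The hard instances have bounded samples, so the limit is the same under the oracle assumptions of \cite{zwl}. For $m\le3$, the first term of Theorem~\ref{th3} shows that the exponents in Theorem~\ref{th2}(ii) and (iii) are optimal too.
\end{remark}

\begin{corollary}\label{cor}
Under Assumptions \ref{a1}--\ref{a3}, an $\epsilon$-stationary point can be found with $\tilde O(K_\epsilon)$ iterations, $\tilde O(T_\epsilon/N+V_\epsilon)$ samples per agent and $\tilde O(V_\epsilon)$ real numbers per link, for each row below.
\begin{center}
\renewcommand{\arraystretch}{1.4}
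\begin{tabular}{c|c|c|c|c}
choice&dimension&$K_\epsilon$&$T_\epsilon$&$V_\epsilon$\\\hline
(A)&$m\ge1$&$\ln(1/\epsilon)$&$\epsilon^{-\max\{1,(m+1)/4\}}$&$\epsilon^{-(m-1)/4}$\\
(B)&$m>5$&$\epsilon^{-(m-1)/(m+3)}$&$\epsilon^{-2(m+1)/(m+3)}$&$\epsilon^{-2(m-1)/(m+3)}$\\
(C)&$m\ge3$&$\epsilon^{-(m-1)/(m+1)}$&$\epsilon^{-2m/(m+1)}$&$\epsilon^{-(m-1)/(m+1)}$
\end{tabular}
\end{center}
Row (A) uses $O(\ln(1/\epsilon))$ iterations. For $N\ge2$, its value of $T_\epsilon$ is optimal up to logarithms among methods with polylogarithmically many iterations, and among all methods if $m\le3$.
\end{corollary}
\begin{proof}
Take $\Gamma=2$ and $\delta=c\sqrt\epsilon/\ln(1/\epsilon)$, where $\epsilon\le1/2$. For small $c$, the error in Theorem~\ref{th1} is at most $\epsilon$. Run one survey per iteration, and substitute (A), (B) with the largest $K'$, or (C). Conversely, Theorem~\ref{th3} forces $T\ge c\max\{\epsilon^{-1},(\epsilon K^4)^{-(m+1)/4}\}$.
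\end{proof}

\begin{remark}
In every row, $V_\epsilon$ is polynomially smaller than $T_\epsilon$. The leading sample term therefore has a linear speedup in $N$.

Suppose a message may hold only one $n\times r$ matrix, as in \cite{zwl}. Splitting the long messages gives $\tilde O(K_\epsilon+V_\epsilon)$ averaging operations. Use row (A) for $m\le3$ and row (C) for $m>3$. In every dimension, the communication exponent is then strictly below $1$ and the sample exponent is strictly below $2$.
\end{remark}

\section{Examples}
The table evaluates Theorem~\ref{th2} on several manifolds. It omits logarithmic factors and the factor $e^{C\sqrt K}$. The last row is the manifold used in the experiments of \cite{zwl}. The entries are proved bounds; we report no numerical experiments.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c|c|c}
&$m$&$N_k=Q$&$N_k\approx k$&$N_k\approx k^2$&$N_k\approx q^{-k}$\\\hline
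Bounds of \cite{zwl}&any&error floor&$K^{-1}$&$K^{-1}$&$K^{-1}$\\\hline
$\St(3,1)=S^2$&2&$K^{-1}$&$K^{-2}$&$K^{-3}$&$q^K$\\
$\St(3,2)\cong SO(3)$&3&$K^{-1}$&$K^{-2}$&$K^{-3}$&$q^K$\\
$\St(4,2)$&5&$K^{-2/3}$&$K^{-4/3}$&$K^{-2}$&$q^{2K/3}$\\
$\St(5,2)$&7&$K^{-5/8}$&$K^{-5/4}$&$K^{-11/6}$&$q^{K/2}$\\
$\St(8,3)$&18&$K^{-21/38}$&$K^{-21/19}$&$K^{-451/323}$&$q^{4K/19}$
\end{tabular}
\end{center}
The new exponents in the last column, and all exponents in the rows with $m\le3$, are optimal.

\section{Conclusion}
On a fixed Stiefel manifold, geometrically growing samples yield linear convergence under smoothness and bounded variance alone. We have determined the best possible contraction factor, and the sample exponent for polylogarithmically many iterations. The rates for polynomial and constant sample sizes improve in every dimension.

Two limitations remain. First, our constants grow at least exponentially with $m$, and we count samples and communication but not local arithmetic. For large $m$ and moderate accuracy, the dimension-free bounds can therefore be smaller. Second, for $m\ge4$ and polynomial or constant sample sizes, we have not determined the optimal exponent. Our results place it between $\gamma(a)$ and $\min\{a+1,\,4(a+1)/(m+1)+4\}$.

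\appendix
\section{Proof of Lemma \ref{hard}}\label{app}
If $r=n$, construct the functions and the set $E$ on one component. Copy them to the other by changing the sign of the last column, which is an isometry. It therefore suffices to work on the connected manifold $\M$.

\emph{Step 1: gathering the critical points.}
Take a Morse function $g_0$, and use it as the first coordinate near a regular point. After an affine rescaling of $g_0$ and of the coordinates $(t,y)\in\R\times\R^{m-1}$, the chart contains the cylinder
\[
\Omega=[-2,4]\times\{|y|\le3\},
\]
and $g_0=t$ on $\Omega$. Define
\[
\Omega_0=\{(t,y)\in\Omega:|y|\ge1\text{ or }t\ge3\},\qquad
\Omega_1=\{2<t<3,\ |y|<1\}.
\]
Since $m\ge2$ and $\Omega$ is a convex body in a chart, $\M\setminus\Omega$ is connected. The connected set $\Omega\setminus\Omega_0$ joins it through the face $t=-2$. Hence the open set $\M\setminus\Omega_0$ is connected. It contains $\Omega_1$ and all critical points of $g_0$.

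On a connected manifold of dimension at least two, any finite tuple of distinct points can be mapped to any other of the same length by a compactly supported diffeomorphism \cite{mv}. Compose $g_0$ with such a diffeomorphism of $\M\setminus\Omega_0$, extended by the identity. We obtain a smooth function $g$ that equals $t$ on $\Omega_0$ and has all its critical points in $\Omega_1$. Its gradient norm is bounded below on the compact set $\M\setminus\Omega_1$. The function $g$ and the chart do not depend on $D$ or $w$.

Put $u(t,v)=g(t,v)-t$, and extend it by zero to all $|v|\ge1$. This function is smooth on $[-2,4]\times\R^{m-1}$ and vanishes for $t\ge3$.

\emph{Step 2: a thin random tube.}
Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Let $y_0=0$. Let $y_1,\dots,y_D$ be independent and uniform in the ball of radius $1/D$ in $\R^{m-1}$. Define
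\begin{gather*}
z(t)=\sum_{j=1}^D\chi(Dt-j+1)(y_j-y_{j-1}),\qquad \omega(t)=1-(1-w)\chi(t+1),\\
\psi(t,y)=u\Big(t,\frac{y-z(t)}{\omega(t)}\Big).
\end{gather*}
Let $\tilde g=t+\psi$ on $\Omega$ and $\tilde g=g$ elsewhere. On $\Omega$, we have $\tilde g=g$ whenever $t\le-2/3$, $t\ge3$ or $|y|\ge2$. Thus $\tilde g$ is smooth.

We have $|z'|\le C$, $|z''|\le CD\le C/w$, $\omega\ge w$ and $|\omega'|+|\omega''|\le C$. Put $v=(y-z(t))/\omega(t)$. On the support of $\psi$ we have $|v|\le1$. Consequently the derivatives of $\psi$ of order $k\le2$ are bounded by $Cw^{-k}$.

Set $E=\{2\le t\le3,\ |y-y_D|\le w\}$. A fixed point lies in $E$ with probability at most $(Dw)^{m-1}$. We bound the gradient of $\tilde g$ outside $E$ in three regions.
\begin{itemize}
\item Outside $\Omega$, we have $\tilde g=g$.
\item In $\Omega$, where $|v|>1$, we have $\tilde g=t$.
\item In $\Omega$, where $|v|\le1$, we have $g(t,v)=\tilde g(t,z(t)+\omega(t)v)$. The inner map has derivative bounded by $C$. Hence $\|\grad\tilde g(t,y)\|\ge c\|\grad g(t,v)\|$. If $(t,y)\notin E$, then $(t,v)\notin\Omega_1$.
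\end{itemize}
It follows that $\|\grad\tilde g\|\ge c_0$ outside $E$.

\emph{Step 3: splitting the tube.}
For $1\le j\le D$, put $\theta_j(t)=\chi(Dt-j+1/2)$. This function changes only for $Dt\in[j-1/6,j+1/6]$, and on that interval $z(t)=y_j$. Put $\theta_{D+1}=0$, and define
\[
\phi_1=\tilde g-\theta_1\psi,\qquad \phi_j=(\theta_{j-1}-\theta_j)\psi\quad(2\le j\le D+1),
\]
with the products extended by zero outside $\Omega$. These functions sum to $\tilde g$, which proves (d).

For $2\le j\le D$, the support of $\phi_j$ lies in $Dt\in[j-7/6,j+1/6]$, where $z(t)$ involves only $y_{j-1}$ and $y_j$. On the support of $1-\theta_1$ it involves only $y_1$, and on that of $\theta_D$ it equals $y_D$. This proves (a).

The transition intervals of the $\theta_j$ are disjoint, and $|\theta_j^{(k)}|\le CD^k\le Cw^{-k}$ for $k\le2$. Together with Step~2, this proves (b).

Finally, every $\phi_j$ with $j\ge2$ is supported in $\{Dt\ge5/6,\ |y-z(t)|\le w\}$. For each such $t$, the point $z(t)$ is a convex combination, with deterministic weights, of at most two of $y_1,\dots,y_D$. One weight is at least $1/2$. Given the other vectors, the condition $|y-z(t)|\le w$ confines the vector with that weight to a ball of radius at most $2w$. Its probability is at most $(2Dw)^{m-1}$, which proves (c). \qed

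\end{document}
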